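# The Complexity of Well-Conditioning in Convex Programming without Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program is well-conditioned if its set of primal-dual solutions is Lipschitz continuous under the admitted canonical perturbations. We study how hard this is to decide when the data are convex quadratic, the Slater condition holds, the minimizers form a nonempty bounded set, and the perturbations fill a coordinate subspace. For linear programs the problem is polynomial. For quadratic objectives and affine constraints it is polynomial with one parameter and coNP-complete with two. For quadratic constraints it is coNP-hard with one parameter and complete for the universal theory of the reals with two. We also show that well-conditioning on a subspace cannot be characterized by the coderivative of the Kojima function at its zeros.

*Keywords:* Convex programming, condition number, Lipschitz stability, computational complexity

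*2020 Mathematics Subject Classification:* 90C31, 90C25, 90C60

## 1. Introduction

Let $Q$ be the convex program of minimizing $f(x)$ under the constraints

$$g_1(x)\le 0,\dots,g_q(x)\le 0 .$$

For $p=(a,b)$, the perturbed program $Q(p)$ has objective $f(x)-a^Tx$ and constraints $g(x)\le b$. Let $S(p)$ be the set of its pairs of minimizers and multipliers. Extending [19] to problems with many solutions, Zolezzi [20] calls $Q$ well-conditioned if $S$ is Lipschitz continuous near $0$ on a given parameter set $\Omega$.

If $\Omega$ is a neighborhood of $0$, well-conditioning forces uniqueness [11]. For $C^2$ data it then amounts to linear independence of the active gradients together with the strong second-order condition ([15], [6]), which is checked by linear algebra at a solution. Many solutions are possible when only some coordinates of $p$ vary. For this case [20, Theorem 4.3] states a characterization through the coderivative of the Kojima function, and [20, Propositions 4.5 and 4.8] bound the condition number through generalized derivatives of the same function.

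We ask how far results of this kind can go. The coderivative condition turns out not to be necessary, and no other condition on the same coderivatives is both necessary and sufficient. For quadratic data one may still hope for some efficient test. Under the Slater condition and boundedness of the solution set, we prove that deciding well-conditioning has the following complexity.

| Convex data | One parameter | Two parameters, or arbitrarily many |
|---|---|---|
| linear program | polynomial | polynomial |
| quadratic objective, affine constraints | polynomial | coNP-complete |
| quadratic objective and constraints | coNP-hard | $\forall\mathbb R$-complete |

The last entry says that, with only two right-hand sides perturbed, detecting ill-conditioning is as hard as deciding the solvability of an arbitrary system of real polynomial equations.

Among earlier results, Li, Liu and You [13] prove that the Lipschitz constant of a strictly convex multiparametric quadratic program is hard to compute. There the minimizer is unique and the constant is always finite, whereas here finiteness is the question. For the modulus under full canonical perturbations see [3]. Meng, Li, Yao and Yang [14] characterize the Lipschitz-like property relative to a convex set by a coderivative of the *restricted* mapping. That property coincides with well-conditioning when $S(0)$ is a singleton, so our two-parameter lower bounds apply to verifying their criterion. Bürgisser and Cucker [2] study Lipschitz continuity of functions given by arbitrary algebraic circuits. We know of no earlier complexity classification of well-conditioning for convex programs.

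Section 2 fixes the setting. Section 3 gives the examples concerning coderivatives. The results are stated in Section 4 and proved in Section 5, where the sources of the techniques are indicated.

## 2. Notations, problem statement and assumptions

We write $|\cdot|$ for the sum norm, as in [20], $\|\cdot\|$ for the Euclidean norm, and $s^+=\max\{s,0\}$. The functions $f,g_1,\dots,g_q:R^n\to R$ are convex and smooth. We always assume that

(H1) there is $x^0$ with $g_j(x^0)<0$ for every $j$;

(H2) the set of minimizers of $Q$ is nonempty and bounded.

Let $M(p)$ and $U(p)$ be the sets of minimizers and of multipliers of $Q(p)$. Then $S(p)=M(p)\times U(p)$ consists of the points $z=(x,u)$ such that

$$\nabla f(x)+\sum_j u_j\nabla g_j(x)=a,\quad u\ge0,\quad g(x)\le b,\quad u^T(g(x)-b)=0. \tag{1}$$

Given a nonempty set $I\subset\{1,\dots,n+q\}$, put

$$V=\{p\in R^{n+q}: p_i=0\text{ for } i\notin I\}.$$

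The parameter set $\Omega$ is a small ball of $V$ centered at $0$, that is, a lower dimensional ball in the sense of [20]. The *number of parameters* is the cardinality of $I$. We denote by $z_I$ the subvector of $z$ with indices in $I$. Following [20],

$$\operatorname{cond}Q=\limsup_{p',p''\to0\ \text{in }\Omega}\frac{\operatorname{hausd}[S(p'),S(p'')]}{|p'-p''|}, \tag{2}$$

where hausd is the Hausdorff distance for $|\cdot|$. The problem is *well-conditioned* if (2) is finite, and *ill-conditioned* otherwise. The sets $S(p)$ are nonempty and uniformly bounded for small $p$ (Lemma 5.1), so the hypotheses of [20, Theorem 4.3] hold.

The Kojima function is

$$K(x,y)=\Big(\nabla f(x)+\sum_j y_j^+\nabla g_j(x),\ g(x)-\min\{y,0\}\Big).$$

With $D^*$ denoting the coderivative, the condition of [20, Theorem 4.3] reads

$$K(\zeta)=0\ \text{ and }\ 0\in D^*K(\zeta)(w)\quad\text{imply}\quad w=0. \tag{3}$$

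An *instance* consists of convex polynomials $f,g_j$ of degree at most two with rational coefficients satisfying (H2), the set $I$, a rational point $x^0$ as in (H1), and a rational point of $S(0)$. Numbers are written in binary. Since a solution is supplied, our lower bounds owe nothing to the cost of solving $Q$. Instances can be recognized in polynomial time, because the recession cone of $M(0)$ is given by an explicit linear system.

The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the truth of existential sentences over the ordered field of real numbers. Their complements form $\forall\mathbb R$, which contains coNP. We use the NP-completeness of 3-SAT, MAX CUT and PARTITION [8].

## 3. Examples

**Example 3.1.** Let $f(x)=x_1^2/2$ and $g_1(x)=x_2^2-1$, and let only $a_1$ vary. Then $S(p)=\{a_1\}\times[-1,1]\times\{0\}$, so $\operatorname{cond}Q=1$. Near its zero $(0,0,-1)$ the Kojima function equals $(x_1,0,x_2^2-1-y)$. Its Jacobian is singular, so (3) fails.

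Hence well-conditioning does not imply (3), contrary to the statement of [20, Theorem 4.3]. The criterion used in its proof concerns perturbations in a full neighborhood of $0$. The sufficiency of (3) is not affected.

**Example 3.2.** Let $\theta\ge0$ be smooth and convex on $R^m$ with $\theta(0)=0$. Let $c_1,\dots,c_q\in R^m$ be such that all the sets

$$F(\beta)=\{w:\theta(w)+c_j^Tw\le\beta_j,\ j=1,\dots,q\}$$

are bounded. With all right-hand sides perturbed, consider the problem in the variables $(w,v)$

$$\text{minimize }\ \|v\|^2/2\quad\text{subject to}\quad\theta(w)+c_j^Tw-v_j\le0,\quad j=1,\dots,q. \tag{4}$$

The set $D=\{\beta:F(\beta)\ne\emptyset\}$ is closed and convex, and contains $0$. Let $\pi$ be the Euclidean projection on $D$. The solutions of the perturbed problem are given by $w\in F(\pi(b))$ and $u=v=\pi(b)-b$. Therefore

$$\text{(4) is well-conditioned}\iff F\text{ is Lipschitz continuous on }D\text{ near }0. \tag{5}$$

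Now take $m=2$ and $(c_1,\dots,c_4)=(e_1,-e_1,e_2,-e_2)$. If $\theta=0$, then $F(\beta)=[-\beta_2,\beta_1]\times[-\beta_4,\beta_3]$ and (4) is well-conditioned.

Next let $\theta(w)=\chi(w_1)+\chi(w_2)$, where $\chi''(s)=e^{-1/s^2}$ and $\chi(0)=\chi'(0)=0$. For every $\delta>0$ we have $F(0,0,\delta,\delta)=\{0\}$, while $se_2\in F(\chi(s),\chi(s),\delta,\delta)$ for small $s$. Since $\chi(s)=o(s)$, problem (4) is ill-conditioned.

Both problems have $K^{-1}(0)=\{0\}$, and their data have the same Taylor series at $0$. The difference of their Kojima functions has strict derivative zero at $0$, so their graphical derivatives and coderivatives at $0$ agree [16, 10.43]. Thus no condition on these objects characterizes well-conditioning, even if it is allowed to depend on $\Omega$.

## 4. Main results

For affine constraints there is a simple characterization.

**Theorem 4.1.** *Let $f$ be convex quadratic and $g$ affine, and assume* (H1), (H2). *The following are equivalent:*

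$$Q\text{ is well-conditioned;} \tag{6}$$

$$z_I\text{ is constant on }S(p),\text{ for each sufficiently small }p\in\Omega. \tag{7}$$

*It suffices to check* (7) *at $p=0$ if there is one parameter, or if some $(x,u)\in S(0)$ is strictly complementary, that is, $u_j-g_j(x)>0$ for all $j$.*

Outside these two cases, (7) is hard to check.

**Theorem 4.2.** *For instances with affine constraints, deciding well-conditioning is coNP-complete. It remains so when $S(0)=\{0\}$ and the only parameters are two coordinates of $a$. It is polynomial for such instances with one parameter, and for those having a strictly complementary solution, which include all linear programs.*

With quadratic constraints, the shape of the set of minimizers can encode any real algebraic system.

**Theorem 4.3.** *For general instances, deciding well-conditioning is $\forall\mathbb R$-complete. It is $\forall\mathbb R$-hard already for instances with all of the following properties:*

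- *the only parameters are two coordinates of $b$;*
- *the gradients of all the constraints are linearly independent at every point;*
- *$S(0)$ is a singleton;*
- *either $\operatorname{cond}Q\le4$ or $\operatorname{cond}Q=+\infty$.*

The next result covers a single parameter, and the two parameter sets singled out in [20, Section 2].

**Theorem 4.4.** *For instances with quadratic constraints, deciding well-conditioning is coNP-hard in each of the following cases:*

(a) *the only parameter is one coordinate of $b$;*

(b) *$V=\{(0,b):b\in R^q\}$;*

(c) *$V=\{(a,0):a\in R^n\}$, $f(x)=\|x\|^2/2$, and all constraints but one are linear.*

These three problems belong to $\forall\mathbb R$ by Theorem 4.3. We do not determine their exact complexity.

Theorem 4.2 immediately limits any improvement of the criterion and of the upper estimates of $\operatorname{cond}Q$ in [20].

**Corollary 4.5.** *Consider instances with affine constraints and two parameters. Unless* NP = coNP, *well-conditioning is not characterized by certificates verifiable in polynomial time. Unless* P = NP, *every upper bound of $\operatorname{cond}Q$ computable in polynomial time equals $+\infty$ on some well-conditioned instance.*

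## 5. Auxiliary results and proofs

We use Hoffman's theorem [10]: for each matrix $A$ there is $L$ such that

$$\operatorname{dist}(w,\{w':Aw'\le r\})\le L|(Aw-r)^+|$$

for all $w$ and all $r$ for which the set is nonempty. In particular, the solution set of a linear system is Lipschitz continuous in the right-hand side as long as it is nonempty.

**Lemma 5.1.** *Under* (H1) *and* (H2), *the sets $S(p)$ are nonempty and uniformly bounded for $p$ near $0$.*

**Proof of Lemma 5.1.** This is standard. The set

$$\{x: g_j(x)\le\delta\text{ for all }j,\ \ f(x)\le f(x^0)+\delta|x-x^0|\}$$

is bounded for small $\delta>0$. Otherwise, normalizing an unbounded sequence with $\delta\to0$ gives a common recession direction of $f,g_1,\dots,g_q$, against (H2). For small $p$ the point $x^0$ is feasible for $Q(p)$, and the set above contains every feasible point at least as good as $x^0$. So $M(p)$ is nonempty and uniformly bounded. Multipliers exist by (H1). They are uniformly bounded because $(x,u)\in S(p)$ implies

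$$u^T(b-g(x^0))\le f(x^0)-f(x)-a^T(x^0-x).\qquad\square$$

For affine constraints write $f(x)=\frac12x^THx+c^Tx$ and $g(x)=Bx-d$. Given $J\subset\{1,\dots,q\}$, let $P_J$ be the polyhedron of all $(p,z)$ with $p\in V$ which satisfy (1), $u_j=0$ for $j\notin J$, and $g_j(x)=b_j$ for $j\in J$. The union of these polyhedra is the graph of $S$ over $V$.

**Lemma 5.2.** *In the setting of Theorem* 4.1, *condition* (7) *fails if and only if there are $J$ and $i\in I$ such that*

$$P_J\text{ contains points }(0,z^0),\ (p,z),\ (p,z')\ \text{ with } z_i>z_i'. \tag{8}$$

**Proof of Lemma 5.2.** If (8) holds, convex combinations with $(0,z^0)$ show that the $i$-th coordinate is not constant on $S(\lambda p)$ for $0<\lambda\le1$.

Conversely, since $S(p)$ is a product, any two of its points $(x,u),(x',u')$ belong, together with $p$, to a common $P_J$: take for $J$ the support of $u+u'$. If (7) fails, one pair $J,i$ therefore occurs along a sequence $p\to0$. The projection of $P_J$ on $V$ is closed, so it contains $0$. $\square$

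**Proof of Theorem 4.1.** If $z\in S(p)$ and $z'\in S(p')$, complementarity gives $(u-u')^T[B(x-x')-(b-b')]\ge0$. Hence by (1)

$$(a-a')^T(x-x')-(b-b')^T(u-u')\ge(x-x')^TH(x-x')\ge0. \tag{9}$$

Assume (6). Let $p\in\Omega$ be small, $z,z'\in S(p)$ and $i\in I$. There are $z(t)\in S(p+te_i)$ tending to $z'$ as $t\to0$. By (9), $t(z_i(t)-z_i)$ is nonnegative if $i\le n$, and nonpositive if $i>n$. Letting $t\to0$ from both sides yields $z_i'=z_i$.

Assume (7). We reduce to a linear system with a fixed matrix, as is done for right-hand side perturbations in [12]. By (9), $Hx$ is constant on $S(p)$. So $\Phi(p)=(Hx,z_I)$, with $z\in S(p)$, is single-valued on a small ball of $V$. It is affine on each of finitely many polyhedra covering this ball, hence Lipschitz continuous. Since $x^THx$ is a quadratic function of $Hx$, the quantity

$$\psi(p)=a^Tx-b^Tu-x^THx$$

is a polynomial in $p$ and $\Phi(p)$, so it is Lipschitz continuous too. When $Hx+c+B^Tu=a$ we have

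$$u^T(d+b-Bx)=c^Tx+d^Tu-(a^Tx-b^Tu-x^THx).$$

Thus $S(p)$ is the solution set of

$$\begin{gathered}Hx+c+B^Tu=a,\quad Bx\le d+b,\quad u\ge0,\\ (Hx,z_I)=\Phi(p),\quad c^Tx+d^Tu=\psi(p).\end{gathered} \tag{10}$$

Hoffman's theorem gives (6).

Suppose now that $I=\{i\}$ and that (8) holds with $p\neq0$. For each $\lambda\in(0,1]$, the $i$-th coordinate ranges over a nondegenerate interval on $S(\lambda p)$. By (9) these uncountably many intervals have disjoint interiors, which is impossible. So only $p=0$ needs checking.

Finally let $z^*\in S(0)$ be strictly complementary, with active set $J$, and let $z_I$ be constant on $S(0)$. Consider the symmetric matrix

$$T=\begin{pmatrix}H&B_J^T\\B_J&0\end{pmatrix},$$

and extend the vectors on which it acts by zeros to $R^{n+q}$. If $p,\zeta$ are small and $T\zeta=(a,b_J)$, then $z^*+\zeta$ is a strictly complementary point of $S(p)$ with active set $J$. Taking $p=0$ shows that $\zeta_I=0$ on $\ker T$. Hence for $p\in V$ the vector $(a,b_J)$ is orthogonal to $\ker T$, and so lies in the range of $T$.

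For small $p\in V$ we thus obtain a strictly complementary $z(p)\in S(p)$ with active set $J$. Since $S(p)$ is a product, every $z\in S(p)$ has $u_j=0$ outside $J$ and $g_j(x)=b_j$ on $J$. Therefore $z-z(p)\in\ker T$, and (7) follows. $\square$

**Proof of Theorem 4.2.** For given $J$ and $i$, (8) is checked by linear programming. So the problem is in coNP.

The set $S(0)$ is described by (10) with $p=0$ and without the equation for $z_I$. The right-hand sides are known from the supplied solution. Hence constancy of $z_I$ on $S(0)$ is also checked by linear programming. This gives the polynomial cases, since every solvable linear program has a strictly complementary solution [9].

For hardness we let two parameters run through all truth assignments. Hiding an exhaustive search in a parametric path is the idea of [5], and the iterated tent map is used as in [18].

Take a 3-SAT formula in the variables $X_1,\dots,X_m$. For $\xi\in R^2$ put

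$$\zeta_1=\xi_2,\qquad\zeta_{i+1}=2|\zeta_i|-\xi_1 .$$

Give the literal $X_i$ the value $\zeta_i$, its negation the value $-\zeta_i$, and each clause the largest value of its literals. Let $N(\xi)$ be the positive part of the least value of a clause, and let

$$R_i(\xi)=\big(|\xi_i|-2^{m+1}N(\xi)\big)^+,\qquad i=1,2.$$

If $N(\xi)>0$, the signs of the $\zeta_i$ give a satisfying assignment. So for an unsatisfiable formula $R_i(\xi)=|\xi_i|$ everywhere.

If instead the signs $\sigma_i=\pm1$ satisfy the formula, define

$$\zeta_m=\sigma_m/2,\qquad\zeta_i=\sigma_i(1+\zeta_{i+1})/2,\qquad\xi=(1,\zeta_1).$$

These numbers obey the recursion above. Each $\zeta_i$ has sign $\sigma_i$, and $2^{-m}\le|\zeta_i|<1$. Hence $N(\xi)\ge2^{-m}$, and $R_1=R_2=0$ on an open set.

Absolute values, maxima and minima can be expressed by positive parts. So in polynomial time we find linear forms $\ell_1,\dots,\ell_k$ with integer coefficients such that the recursion

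$$t_j(\xi)=\ell_j(\xi,t_1(\xi),\dots,t_{j-1}(\xi))^+$$

starts with the four functions $(\pm\xi_i)^+$ and ends with $t_{k-1}=R_1$, $t_k=R_2$. Let $C$ be the largest absolute value of their coefficients, and put

$$\gamma_j=(2C+1)^{k-j},\qquad\gamma(t)=\sum_j\gamma_jt_j .$$

Let $Q$ be the problem in the variables $(\xi,t)$ of minimizing

$$f=\gamma(t)^2+(\gamma(t)+t_{k-1})^2+(\gamma(t)+t_k)^2$$

subject to $t_j\ge0$ and $t_j\ge\ell_j(\xi,t_1,\dots,t_{j-1})$ for all $j$. The parameters are the tilts of $\xi_1,\xi_2$. Choosing $t_1,t_2,\dots$ large in succession gives (H1).

Let $(\xi,t)$ be feasible and $\Delta=t-t(\xi)$. Then $\Delta_j\ge-C\sum_{l<j}|\Delta_l|$, whence $\Delta_j\ge|\Delta_j|-2C\sum_{l<j}|\Delta_l|$. Since $\gamma_j-2C\sum_{l>j}\gamma_l=1$, we get

$$\gamma(t)-\gamma(t(\xi))\ge|\Delta|.$$

The three forms squared in $f$ are nonnegative on the feasible set. By the last inequality, for fixed $\xi$ all three are minimized at $t(\xi)$, the first one uniquely. So the minimizers of $Q(p)$ are the points $(\xi,t(\xi))$ with $\xi$ minimizing $\varphi(\xi)-a^T\xi$, where $\varphi(\xi)=f(t(\xi))$.

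The function $\varphi$ is convex, being a partial minimum, and positively homogeneous of degree two. Also $\varphi(\xi)\ge|\xi|^2$. Hence $M(0)=\{0\}$. Since $\nabla f(0)=0$, (H1) gives $U(0)=\{0\}$.

As $f$ is strictly convex in $(\gamma(t),t_{k-1},t_k)$, these quantities are constant on $M(p)$. If the formula is unsatisfiable, $|\xi_1|$ and $|\xi_2|$ are therefore constant on the convex set $M(p)$, and so is $\xi$. By Theorem 4.1, $Q$ is well-conditioned.

If the formula is satisfiable, there is an open set on which $R_1=R_2=0$ and $t(\cdot)$ is linear. There $\varphi$ is three times the square of a linear form, so its gradient has a constant value $a$ on some nondegenerate segment $\Sigma$. For every $\lambda>0$, all points of $\lambda\Sigma$ minimize $\varphi(\xi)-\lambda a^T\xi$. Thus (7) fails. $\square$

**Lemma 5.3.** *Deciding whether an instance is ill-conditioned belongs to $\exists\mathbb R$.*

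**Proof of Lemma 5.3.** Call $\varepsilon>0$ *admissible* if there are $p,p'\in V$ of Euclidean norm less than $\varepsilon$, and points $z\in S(p)$, $z'=(x',u')\in S(p')$, such that no $w\in S(p')$ satisfies

$$\phi_0(w):=\varepsilon^2\|w-z\|^2-\|p-p'\|^2\le0 .$$

Every number larger than an admissible one is admissible. By Lemma 5.1, $Q$ is ill-conditioned exactly when all $\varepsilon>0$ are admissible.

Given $z'$, the set $S(p')$ consists of the $w=(x,u)$ with

$$g(x)\le b',\qquad f(x)-a'^Tx\le f(x')-a'^Tx',$$

$$u\ge0,\qquad\nabla f(x')+\sum_ju_j\nabla g_j(x')=a',\qquad u^T(g(x')-b')=0 .$$

This is a system $\phi_1(w)\le0,\dots,\phi_r(w)\le0$ of convex inequalities of degree at most two. Together with $\phi_0(w)\le0$, it has no solution if and only if there are $w$ and $\lambda\ge0$ with

$$\sum_{i=0}^r\lambda_i\nabla\phi_i(w)=0,\qquad\sum_{i=0}^r\lambda_i\phi_i(w)>0. \tag{11}$$

Indeed, (11) makes the convex function $\sum\lambda_i\phi_i$ positive everywhere. Conversely, if there is no solution, the coercive function $\max_i\phi_i$ attains a positive minimum, and its optimality condition gives (11). By (1) and (11), admissibility is expressed by an existential formula of polynomial length and bounded degree.

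We remove the quantifier on $\varepsilon$ by a known device, see [2]. Consider an existential formula with one free variable, $k$ quantified variables, and integer polynomials of degree at most $d$ and coefficient bit size at most $\tau$. It is equivalent to a quantifier-free formula whose polynomials have coefficient bit size $\tau d^{O(k)}$ [1, Theorem 14.16].

If the admissible numbers have a finite positive infimum, it is a root of one of these nonzero polynomials. By Cauchy's bound it exceeds $\varepsilon_0=2^{-2^N}$, where $N$ is a fixed polynomial in the size of the instance. Hence $Q$ is ill-conditioned if and only if $\varepsilon_0$ is admissible. This is an existential sentence of polynomial length, because $\varepsilon_0$ is defined from $1/2$ by $N$ squarings. $\square$

**Proof of Theorem 4.3.** By Lemma 5.3 only hardness remains. It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero $\omega$ in the unit ball [17, Lemma 3.9]. Homogenize them with a variable $\omega_0$, and add the form $\omega_0^2-\|\omega\|^2-\omega_*^2$, with $\omega_*$ a further variable. This shows that it is $\exists\mathbb R$-hard to decide whether integer quadratic forms $h_1,\dots,h_r$ on $R^m$ have a common zero $w\ne0$. We may assume that the list contains the negative of each of its members.

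Let $\kappa$ be $m$ plus the sum of the absolute values of all the coefficients. The forms $\kappa\|w\|^2+h_j(w)$ are convex. Consider the compact convex set

$$A=\{w:\kappa\|w\|^2+h_j(w)\le1,\ j=1,\dots,r\}.$$

On $A$ we have $\kappa\|w\|^2\le1$, and hence $|w|\le1$. Moreover $\kappa\|w\|^2=1$ at some point of $A$ exactly when the $h_j$ have a nontrivial common zero.

Let $Q$ be the problem in the variables $\xi,s,t_1,t_2\in R$, $v\in R^{r+1}$, $w\in R^m$ of minimizing

$$-\xi+t_1+t_2+\tfrac12s^2+\tfrac12\|v\|^2$$

subject to the following constraints, written with the two parameters $b_1,b_2$:

$$\xi\le b_1,\qquad-s\le b_2,\qquad\xi^2\le t_1,\qquad t_1^2\le t_2,$$

$$\kappa\|w\|^2+h_j(w)\le t_1+v_j\quad(j=1,\dots,r),$$

$$\kappa\|w\|^2\le t_1-t_2+s+v_0 .$$

Each constraint contains, linearly and with coefficient $\pm1$, a variable absent from the preceding ones. This gives (H1) and the linear independence of the gradients everywhere.

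For $|b_1|\le1/4$, system (1) is satisfied by

$$\xi=b_1,\quad s=(-b_2)^+,\quad t_1=b_1^2,\quad t_2=b_1^4,\quad v=0 \tag{12}$$

and $w=0$, with the multiplier

$$u=\big(1-2b_1-4b_1^3,\ (-b_2)^+,\ 1+2b_1^2,\ 1,\ 0,\dots,0\big). \tag{13}$$

This multiplier is unique, by linear independence. The corresponding Lagrangian is a strictly convex function of $(\xi,s,t_1,v)$ alone, and $u_4>0$ forces $t_2=t_1^2$. So every minimizer satisfies (12), and the minimizers are obtained by letting $w$ range over

$$W(b)=\{w\in|b_1|A:\ \kappa\|w\|^2\le b_1^2-b_1^4+(-b_2)^+\}.$$

In particular $S(0)$ is a singleton.

Suppose there is no nontrivial common zero. Then $\max_A\kappa\|w\|^2<1$, so $W(b)=|b_1|A$ for small $b$. The moduli at $0$ of (12), (13) and $W$ with respect to $b_1$ are $1$, $2$ and at most $1$. With respect to $b_2$ they are $1$, $1$ and $0$. Hence $\operatorname{cond}Q\le4$.

Otherwise take $w^*\in A$ with $\kappa\|w^*\|^2=1$. For small $\tau>0$ we have $\tau w^*\in W(\tau,-\tau^4)$, while each $w\in W(\tau,0)$ satisfies

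$$\sqrt\kappa\,\|w\|\le\tau\sqrt{1-\tau^2}\le\tau-\tau^3/2 .$$

The two solution sets are at Hausdorff distance at least $\tau^3/(2\sqrt\kappa)$, and the parameters are at distance $\tau^4$. Hence $\operatorname{cond}Q=+\infty$. $\square$

Part (a) of the next proof rests on the hardness of polyhedral containment, compare [7]. Parts (b) and (c) rest on the hardness of detecting degeneracy, compare [4].

**Proof of Theorem 4.4.** (a) Take a graph with vertices $1,\dots,m$ and an integer $k\ge0$. For $0\le\tau\le1$, let $\Pi(\tau)$ be the set of nonnegative vectors $\lambda=(\alpha,\alpha',\beta,\beta',\beta_0)$ such that

$$\alpha_i+\alpha_i'=1,\qquad\beta_e-\beta_e'=\tau(\alpha_i-\alpha_j),\qquad\beta_0+\sum_e(\beta_e+\beta_e')=\tau k$$

for every vertex $i$ and every edge $e=\{i,j\}$ with $i<j$. This set is nonempty, and $|\lambda|=m+\tau k$ on it.

For $\tau>0$, the set $\Pi(\tau)$ is obtained from $\Pi(1)$ by multiplying $\beta,\beta',\beta_0$ by $\tau$. On it, $\alpha$ ranges over

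$$\Big\{\alpha\in[0,1]^m:\sum_{e=\{i,j\}}|\alpha_i-\alpha_j|\le k\Big\}. \tag{14}$$

On $\Pi(0)$ the components $\beta,\beta',\beta_0$ vanish, and $\alpha$ ranges over the whole cube. By convexity, (14) is the whole cube exactly when no cut has more than $k$ edges. In that case $\Pi$ is Lipschitz continuous on $[0,1]$. Otherwise it is discontinuous at $0$.

It remains to realize $\Pi$ by multipliers. Write its equations as $\sum_j\lambda_jA_j(\tau)=c(\tau)$, where the vectors $A_j(\tau)$ and $c(\tau)$ are affine in $\tau$. Put $\theta=\kappa(\tau^2+\|w\|^2)$. In the variables $(\tau,s,w)$, minimize

$$(m+k)s+\theta-w^Tc(\tau)$$

subject to

$$-\tau\le b,\qquad\theta-s\le0,\qquad\theta-s+w^TA_j(\tau)\le0\ \text{ for all }j .$$

Choose the integer $\kappa$ larger than the sum of the absolute values of the coefficients of all the bilinear terms. Then the data are convex and the objective is strictly convex in $(\tau,w)$, so there is at most one minimizer. The point $(1,\kappa+1,0)$ gives (H1).

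Let $|b|\le1$. At $\tau=(-b)^+$, $s=\kappa\tau^2$, $w=0$, the multipliers satisfying (1) are exactly

$$\big(2\kappa\tau(1+m+k),\ k(1-\tau),\ \lambda\big),\qquad\lambda\in\Pi(\tau).$$

So this point is the minimizer, and the problem is well-conditioned if and only if no cut has more than $k$ edges.

(b) Let $\omega_1,\dots,\omega_m$ be positive integers, with $m\ge2$. A *partition* is a vector $\sigma\in\{\pm1\}^m$ with $\omega^T\sigma=0$. Let $d_1,\dots,d_{m-1}$ be the unit vectors of $R^{m-1}$, and $d_m=-\sum_{i<m}d_i$. Consider (4) with $\theta(w)=\|w\|^2$, taking as the $c_j$ the $2m$ vectors $(d_i,\pm\omega_i)$.

A convex combination of these vectors, with weights $\mu_i^\pm$, vanishes exactly when

$$\mu_i^++\mu_i^-=1/m\ \text{ for all }i,\qquad\sum_i\omega_i(\mu_i^+-\mu_i^-)=0 .$$

So $\sum_jc_j=0$, and $0$ is a convex combination of at most $m$ of the $c_j$ if and only if there is a partition.

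Suppose there is one. Then $m$ of the vectors, say $c_j$ with $j\in J$, have sum zero, so some $e$ with $\|e\|=1$ is orthogonal to them. Given $\delta>0$, let $\beta_j(s)=s^2$ for $j\in J$ and $\beta_j(s)=\delta$ otherwise. Adding the constraints in $J$ shows that $F(\beta(0))=\{0\}$, while $se\in F(\beta(s))$ for small $s$. As $\delta$ is arbitrary, (5) gives ill-conditioning.

Suppose there is none. Then for some $\eta>0$, all convex combinations of at most $m$ of the $c_j$ have Euclidean norm at least $3\eta$. Adding all the constraints shows that $\|w\|\le\eta$ on $F(\beta)$ for small $\beta$.

Take small $\beta,\beta'\in D$, a point $w\in F(\beta)$ and a small $\varepsilon>0$. Let $w'$ be the projection of $w$ on $F(\beta'+(\varepsilon,\dots,\varepsilon))$. This system is strictly feasible, so by Carathéodory's theorem

$$w-w'=\sum_j\lambda_j(2w'+c_j),$$

with $\lambda\ge0$ supported on at most $m$ active constraints. Hence $\|w-w'\|\ge\eta|\lambda|$. By convexity, $(2w'+c_j)^T(w-w')\le|\beta-\beta'|$ for each active $j$. Therefore

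$$\|w-w'\|^2\le|\lambda|\,|\beta-\beta'|\le\eta^{-1}\|w-w'\|\,|\beta-\beta'| .$$

Letting $\varepsilon\to0$ shows that $F$ is Lipschitz continuous on $D$ near $0$. By (5) the problem is well-conditioned.

(c) With $\omega$ as in (b) and $x=(s,w)\in R\times R^m$, minimize $\|x\|^2/2$ subject to

$$\pm w_i-s\le0\quad(i=1,\dots,m),\qquad\omega^Tw+s^2\le0 .$$

The point with $s=1/2$ and all $w_i=-1/4$ gives (H1). The minimizer $x(a)$ is the projection of $a$ on the feasible set, hence Lipschitz continuous, and $x(0)=0$. Let $B$ be the Jacobian of $g$ at $0$, and put $\Lambda(a)=\{u\ge0:B^Tu=a\}$. Each $u\in U(a)$ satisfies

$$B^Tu=a-x(a)-(2u_qs(a),0), \tag{15}$$

where $u_q$ is the multiplier of the last constraint. If $x(a)=0$, then $U(a)=\Lambda(a)$.

Suppose there is a partition $\sigma$. We may take $\sigma_1=1$. For small $s>0$ consider the feasible point

$$x^s=(s,\ s\sigma-s^2e_1/\omega_1).$$

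Its active constraints are the last one and $\sigma_iw_i\le s$ for $i\ge2$, and their gradients are independent. Let $u^*$ equal $\delta>0$ on these constraints and $0$ on the others. Put $a^s=x^s+\nabla g(x^s)^Tu^*$. Then $U(a^s)=\{u^*\}$, and $a^s\to a^0=B^Tu^*$ as $s\to0$.

However, $U(a^0)=\Lambda(a^0)$ is not a singleton. Indeed the relation

$$\sum_i\omega_i\sigma_i(-1,\sigma_ie_i)-(0,\omega)=0$$

among the rows of $B$ has a positive coefficient for $i=1$, so a small positive multiple of its coefficient vector can be added to $u^*$. Thus $S$ is discontinuous at $a^0$. As $\delta$ is arbitrary, the problem is ill-conditioned.

Suppose there is no partition. Let $x\ne0$ be feasible and close enough to $0$. Then there is $h\ne0$ with $Bh\le0$ and $(Bh)_j=0$ for all $j$ active at $x$. To see this, note that there are finitely many active sets, and take a limit of $x/\|x\|$ along a sequence tending to $0$ with a fixed active set.

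Up to scaling, $h=(1,\sigma)$ with $\sigma\in[-1,1]^m$. If $\omega^T\sigma=0$, then $|\sigma_i|<1$ for some $i$. It follows that the rows of $B$ vanishing at $h$ are independent. If $u\ge0$ is supported on these rows, so is every element of $\Lambda(B^Tu)$, as multiplication by $h$ shows. Hence

$$\Lambda(B^Tu)=\{u\}\quad\text{if }u\in U(a),\ a\text{ is small and }x(a)\ne0 .$$

For such $a$ and $u$, any small $a'$ and any $u'\in U(a')$, Hoffman's theorem, (15) and Lemma 5.1 give

$$|u-u'|\le L|B^T(u-u')|\le L'|a-a'|+2L|s(a)|\,|u-u'|$$

with constants $L,L'$. Thus $|u-u'|\le2L'|a-a'|$ near $0$. In the remaining case $x(a)=x(a')=0$, Hoffman's theorem applies directly to $\Lambda$. Hence the problem is well-conditioned. $\square$
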